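\documentclass[11pt]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{xspace}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}

\newtheorem{fact}{Fact}

\newcommand{\sKS}{static $k$-selection\xspace}
\newcommand{\OFA}{\textsc{One-fail Adaptive}\xspace}
\newcommand{\EBOBO}{\textsc{Exp Back-on/Back-off}\xspace}
\newcommand{\LLIBO}{\textsc{Loglog-iterated Back-off}\xspace}
\newcommand{\SBOBO}{\textsc{Staggered Back-on/Back-off}\xspace}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\mainmatter

\title{The Transmission Cost of Unbounded Contention Resolution without Listening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A batch of $k$ anonymous nodes, with $k$ unknown, must each deliver one message over a multiple-access channel. Back-on/back-off protocols do so in $O(k)$ steps even if nodes have only private coins and learn nothing but the outcome of their own transmissions. In this paper we determine how many transmissions such \emph{acknowledgement-based} protocols need. Let $C=C(k)\geq4$ be non-decreasing and at most polylogarithmic. We prove that, if a protocol finishes within $Ck$ steps with probability at least $1/2$ for all big enough $k$, then each node transmits at least
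\[
\frac{\log k\,\log\log k}{\log C+\log\log C+O(1)}
\]
times in expectation. A new protocol matches this bound up to the additive constant in the denominator, provided that $C(k^2)=O(C(k))$ and $C$ exceeds a suitable constant. Hence, linear time costs $\Theta(\log k\log\log k)$ transmissions per node, where only the trivial lower bound was on record. With the number of transmissions of binary exponential back-off, the optimal time is $\Theta(k\log k/\log\log k)$, and exponential back-off itself is optimal, up to a constant factor, among protocols that transmit once in each of a fixed sequence of windows.
\end{abstract}

\section{Introduction}
\label{section:intro}

This work concerns an unknown number $k$ of users that request, all at the same time, a resource that can serve only one of them per step. Two costs matter: the time until everybody has been served, and the number of attempts that each user makes. In a radio network attempts drain batteries, and in a transactional system each failed attempt is wasted work.

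Fern\'andez Anta, Mosteiro and Mu\~noz~\cite{FMM} studied the first cost in the \emph{unbounded} setting, where no upper bound on $k$ is available, and analyzed two linear-time protocols. In \OFA nodes listen to the channel at all times. In \EBOBO they never listen: each node transmits once per window, following a fixed sawtooth of window sizes, until it is acknowledged. The sawtooth is faster than binary exponential back-off, which takes $\Theta(k\log k)$ steps~\cite{BFHKL}. However, it makes $\Theta(\log^2k)$ transmissions per node instead of about $\log k$.\footnote{Logarithms are to base $2$.}

We ask how far this can be improved without listening. In particular, can one protocol have the speed of the sawtooth and the cost of exponential back-off? We show that it cannot, and we find the trade-off between the two costs from linear time up to time $k\,\mathrm{polylog}\,k$. The lower bound does not assume that the protocol uses windows, or that the transmissions of a node are independent of each other. This generality matters, because the optimal protocol is better than every windowed one.

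\paragraph{Roadmap}
Section~\ref{section:prelim} gives the model, the problem, earlier work and our results. The lower bound is established in Section~\ref{section:lb}, using lemmata proved in the Appendix. Section~\ref{section:sbobo} presents and analyzes the matching protocol. Known protocols are measured against the trade-off in Section~\ref{section:eval}, and Section~\ref{section:conclude} lists open problems.

\section{Preliminaries}
\label{section:prelim}

\paragraph{The Model:}
We use the single-hop Radio Network of~\cite{FMM}. Time is divided in steps $1,2,\dots$ Initially $k$ nodes are \emph{active}, each holding a message. Nodes have no labels and no information on $k$, and their coins are private. If exactly one node transmits in a step, its message is \emph{delivered}, and the node is acknowledged and remains idle from then on. Otherwise nothing is delivered in that step.

A protocol is \emph{acknowledgement-based} if a node learns only the outcomes of its own transmissions. An active node has then seen only failures, so its behavior is a function of its coins. Thus, such a protocol is a probability distribution over \emph{schedules} $S\subseteq\{1,2,\dots\}$. Each node draws a schedule independently and transmits in its steps while active. The protocol is \emph{windowed} if the steps are partitioned in advance into intervals, called windows, and every schedule has exactly one step in each window. Exponential back-off, \LLIBO~\cite{BFHKL} and \EBOBO are windowed. \OFA is not acknowledgement-based.

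\paragraph{The Problem:}
The \emph{\sKS} problem is solved once all $k$ messages are delivered. Let $C:[2,\infty)\to[4,\infty)$ be non-decreasing. A protocol has \emph{ratio} $C$ if, for every big enough $k$, it solves the problem within $C(k)k$ steps with probability at least $1/2$. Its \emph{cost} $E(k)$ is the expected number of transmissions of a given node in a batch of size $k$. We look for the least cost compatible with a given ratio.

For a constant $B\geq2$, we call $C$ \emph{$B$-tame} if $C(k^2)\leq B\,C(k)$ for all $k\geq2$. Constants and positive powers of $\log k$ are tame, and every tame function is at most polylogarithmic.

\paragraph{Related Work:}
The sawtooth goes back to Greenberg and Leiserson~\cite{GL} and to Ger\'eb-Graus and Tsantilas~\cite{GT}. The bounds proved in~\cite{FMM}, with the best admissible parameters, are about $14.9k$ steps for \EBOBO and $7.44k$ steps for \OFA.

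Bender, Farach-Colton, He, Kuszmaul and Leiserson~\cite{BFHKL} showed that $r$-exponential back-off, whose windows grow by a constant factor $r>1$, takes $\Theta(k\log^{\log r}k)$ steps with high probability. They also showed that \LLIBO, with $\Theta(k\log\log k/\log\log\log k)$ steps, is the fastest windowed protocol whose windows never shrink. The observation that about $\log\log k$ windows of linear size are needed to clear a batch comes from that work (see also~\cite{ZCY}), and it is the starting point of ours. Those lower bounds use that every node chooses uniformly and afresh in each window.

Regarding transmissions, De Marco, Kowalski and Stachowiak~\cite[Table~1]{DKS} list the best known bounds for exactly our setting. For linear time, they are of order $k\log^2k$ transmissions in total from above, and $\Omega(k)$ from below. The truncated sawtooth of Bender, Kopelowitz, Pettie and Young~\cite{BKPY}, as described in the survey~\cite{survey}, keeps only $O(\log\log k)$ windows of each tooth. Thus, the order $O(\log k\log\log k)$ per node for linear time is implicit in earlier work, and our protocol borrows the truncation. The survey credits the sawtooth with $O(\log k)$ attempts. That is the count for one tooth, and our results show that it cannot hold for a whole execution. We know of no previous non-trivial lower bound on the cost of general acknowledgement-based protocols for a batch.

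If nodes listen and detect collisions, $O(\log\log^*k)$ expected channel accesses suffice~\cite{BKPY}. The recent lower bounds for protocols that do not listen concern adversarial wake-up times~\cite{DKS,CCDKPP} or an unending stream of arrivals~\cite{GoLa}, and they do not apply to a batch.

The random offset in our protocol is adapted from randomized search on a line~\cite{KRT}. The round-robin used in Theorem~\ref{thm:fast} is adapted from the scheduling of contract algorithms~\cite{ZCC}.

\paragraph{Our Results:}
The main result is Theorem~\ref{thm:lb}. Every acknowledgement-based protocol with an at most polylogarithmic ratio $C$ has cost at least
\[
\frac{\log k\,\log\log k}{\log(C\log C)+O(1)} .
\]
For windowed protocols the bound holds with $\log C$ in place of $\log(C\log C)$. Theorem~\ref{thm:ub} shows that, for every tame $C$ above a suitable constant, a protocol that we call \SBOBO attains the general bound up to the $O(1)$ term.

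Two consequences follow for acknowledgement-based protocols. First, linear time needs $\Theta(k\log k\log\log k)$ transmissions in total, which closes the gap in~\cite{DKS}. This order of cost is compatible with $(\ee^2+\varepsilon)k$ steps, where $\ee^2<7.39$ (Theorem~\ref{thm:fast}). Second, for constant $r>1$, the best ratio at cost $\log_rk+O(1)$ is $\Theta(\log^{\log r}k/\log\log k)$ in general, and $\Theta(\log^{\log r}k)$ for windowed protocols.

\section{The Lower Bound}
\label{section:lb}

The intuition is the following. At most one node leaves per step, so most of a batch of size $k$ is still active at step $k/4$. From then on, each further transmission per node can at best square the fraction of nodes left, up to a factor depending on $C$. Hence, about $\log\log k$ transmissions must be scheduled between steps $k/4$ and $Ck$. Since $k$ is unknown this must happen at every scale, and a large batch pays for all the smaller scales.

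The difficulty is that a general protocol has no rounds, and that the nodes surviving a collision are not independent. We handle it by ordering the transmissions of each node backwards from the deadline. This defines a monotone game, in which a correlation inequality yields the squaring. For an integer $i\geq1$ and $\lambda\geq0$, call a schedule $S$ \emph{$(i,\lambda)$-thin} if
\[
|S\cap(2^{i-h},2^i]|\leq\lambda h\qquad\text{for all integers }0\leq h\leq i,
\]
and \emph{$(i,\lambda)$-sparse} if the same holds with $\lambda h+2$ in place of $\lambda h$. The next three lemmata are proved in the Appendix.

\begin{lemma}
\label{lemma:mono}
Fix the schedules of a set of nodes. A node that is active after step $t$ is also active after step $t$ if more nodes are added to the batch.
\end{lemma}

\begin{lemma}
\label{lemma:count}
Let $0\leq\lambda_1\leq\lambda_2\leq\dots$ For every schedule $S$ and integer $m\geq0$, $|S\cap(1,2^m]|$ is at least the sum of $\lambda_i$ over those $1\leq i\leq m$ for which $S$ is not $(i,\lambda_i)$-thin.
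\end{lemma}

\begin{lemma}
\label{lemma:sparse}
Let $i$ be an integer larger than some absolute constant, and let $\lambda>0$ and the integer $0\leq g\leq i/2$ satisfy
\begin{equation}
\label{eq:cond}
(1+1/\lambda)\,2^{\lambda(g+2)}\leq i/64 .
\end{equation}
Let a Poisson number of nodes, with mean $2^{i-g}$, draw their schedules independently from any distribution over $(i,\lambda)$-sparse schedules. Then all messages are delivered by step $2^i$ with probability at most $1/4$.
\end{lemma}

\begin{theorem}
\label{thm:lb}
For every $A\geq1$ there is a constant $c$ with the following property. For any acknowledgement-based protocol with ratio $C$, and every big enough $k$ such that $C(k)\leq\log^Ak$,
\[
E(k)\geq\frac{\log k\,\log\log k}{\log\big(C(k)\log C(k)\big)+c}.
\]
If the protocol is windowed, then $E(k)\geq\log k\log\log k/(\log C(k)+c)$.
\end{theorem}

\begin{proof}
Write $x=\log k$ and $C=C(k)$. Let $\varepsilon=1/\log C$ for the first claim and $\varepsilon=1$ for the second. Define
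\[
\rho=\log(C/\varepsilon),\qquad c_1=5+5A\log\big(64(1+5A)\big),\qquad \lambda_i=\frac{\log i}{\rho+c_1}.
\]
Note that $2\leq\rho\leq2\log C\leq2A\log x$.

Fix an integer $i\in[\sqrt x,x]$. We show first that a schedule is $(i,\lambda_i)$-sparse with probability less than $\varepsilon$. Let $g=\lceil\rho\rceil+2$. For big enough $k$ we have $g\leq i/2$ and $\rho+c_1\leq5A\log i$, so that $\lambda_i\geq1/(5A)$. Since $g+2\leq\rho+5$,
\[
(1+1/\lambda_i)\,2^{\lambda_i(g+2)}\leq(1+5A)\,i\,2^{-(c_1-5)/(5A)}=i/64,
\]
and (\ref{eq:cond}) holds.

Suppose that sparse schedules have probability at least $\varepsilon$, and consider a batch of size $k'=\lfloor2^i/C\rfloor$. Then $k'\leq k$, and $k'\geq2^{\sqrt x}/x^A-1$ tends to infinity with $k$. Since $C(k')k'\leq2^i$, this batch finishes by step $2^i$ with probability at least $1/2$. A Poisson number of nodes with mean $k'/2$ exceeds $k'$ with probability at most $1/8$. So, by Lemma~\ref{lemma:mono}, such a Poisson batch finishes by step $2^i$ with probability at least $3/8$. The number of its nodes with sparse schedules is Poisson with mean at least $\varepsilon k'/2\geq2^{i-g}$. Delete the other nodes, and delete sparse ones independently so that the mean becomes $2^{i-g}$. By Lemma~\ref{lemma:mono} the probability of finishing is still at least $3/8$, which contradicts Lemma~\ref{lemma:sparse}.

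Let $\pi_i$ be the probability that a schedule is $(i,\lambda_i)$-thin. Thin schedules are sparse, so for the first claim $\pi_i\leq1/\log C\leq\min\{1/2,2/\rho\}$. In a windowed protocol, the numbers of steps that two schedules have in any interval differ by at most $2$. If one schedule were thin, all would be sparse. So, for the second claim, $\pi_i=0$.

Now consider a node in the batch of size $k$. By symmetry, it is idle after step $2^i$ with probability at most $2^i/k$. Apply Lemma~\ref{lemma:count} to its schedule, with the largest integer $m\leq x$ such that the node is active after step $2^m$ (and $m=0$ if there is none). Taking expectations,
\[
E(k)\geq\sum_{\sqrt x\leq i\leq x}\lambda_i\Big(1-\pi_i-\frac{2^i}{k}\Big)\geq(1-\zeta)\,\frac{x\log x}{\rho+c_1},
\]
where $\zeta=\max_i\pi_i+O(1/\log x)$. Here we used that $\sum\log i=x\log x-O(x)$ and $\sum2^i/k\leq2$ over this range. For big enough $k$ we have $\zeta\leq2/3$, hence $1-\zeta\geq1/(1+3\zeta)$. Moreover $\zeta=O(A/\rho)$. Thus, $(\rho+c_1)(1+3\zeta)\leq\rho+c$ for a constant $c$ that depends only on $A$.
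\qed
\end{proof}

\section{\SBOBO}
\label{section:sbobo}

The protocol is built from truncated teeth. The \emph{tooth of order $i\geq1$} consists of $\lceil\log i\rceil$ windows of sizes $2^{i-1},2^{i-2},\dots$, followed by four windows of size $2^i$. A participant transmits in a uniformly chosen step of each window while it is active. The tooth lasts at most $5\cdot2^i$ steps and costs a participant at most $\log i+5$ transmissions.

The teeth of orders $1,2,\dots$ are run in sequence, but each node takes part only in about one of every $\rho$ of them, starting from a private random offset. Skipping teeth divides the cost by $\rho$ and delays a node by a factor of up to $2^\rho$. On the other hand, each tooth has only about $k/\rho$ participants, so teeth $\rho$ times smaller are already large enough. The resulting ratio is about $2^\rho/\rho$, which explains the term $C\log C$. The details are given in Algorithm~\ref{alg}.

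\begin{algorithm}[t]
\caption{\SBOBO for a $B$-tame ratio $C$. Here $\rho(k)=\log(C(k)\log C(k))$ and $b=2\log B$. A node stops when acknowledged.}
\label{alg}
choose $\theta$ uniformly in $[0,1)$ and set $P\leftarrow0$\;
\For{$i=1,2,\dots$}{
  $r_i\leftarrow\rho(2^i)-b-15$\;
  \eIf{$[P,P+1/r_i)$ contains a point of $\theta+\mathbb{Z}$}
    {take part in the tooth of order $i$\;}
    {stay silent during the tooth of order $i$\;}
  $P\leftarrow P+1/r_i$\;
}
\end{algorithm}

\begin{lemma}
\label{lemma:tooth}
For big enough $i$, a tooth of order $i$ with at most $2^{i-7}$ participants delivers all their messages with probability at least $1-4^{-i}$.
\end{lemma}

\begin{proof}
Let $m\leq w$ nodes choose their steps one after another in a window of size $w$. Each one hits an occupied step with conditional probability at most $m/w$, and the number of nodes that fail is at most twice the number of hits. By the Chernoff bound~\cite{MU}, for $y\geq8m^2/w$, more than $2y$ nodes fail with probability at most $(\ee/8)^y\leq2^{-y}$.

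Let $u_l=2^{i-l-5-2^{l-1}}$, so that $u_1=2^{i-7}$ and $u_{l+1}=16u_l^2/2^{i-l}$. Suppose that at most $\max\{u_l,2^{i/4}\}$ participants are active before window $l\leq\lceil\log i\rceil$. Then at most $\max\{u_{l+1},2^{i/4}\}$ are active after it, except with probability $2^{-2^{i/4}/2}$. Since $u_{\lceil\log i\rceil+1}\leq1$, at most $2^{i/4}$ participants reach the last four windows. Each of these windows contains a collision with conditional probability at most $2^{-i/2}/2$. The total probability of failure is at most $\lceil\log i\rceil2^{-2^{i/4}/2}+4^{-i}/16\leq4^{-i}$.
\qed
\end{proof}

\begin{theorem}
\label{thm:ub}
For every $B\geq2$ there are constants $c$ and $C_0$ with the following property. For any non-decreasing $B$-tame $C\geq C_0$ and every big enough $k$, \SBOBO solves \sKS within $C(k)k$ steps with probability at least $1-1/k$, and
\[
E(k)\leq\frac{\log k\,\log\log k}{\log\big(C(k)\log C(k)\big)-c}.
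\]
\end{theorem}

\begin{proof}
All hidden constants depend only on $B$. Tameness gives $\rho(y^2)\leq\rho(y)+b$ for $y\geq2$. Take $C_0$ so large that $\rho(2)\geq4b+30$. Then $r_i\geq1$, and a node is assigned to tooth $i$ with probability exactly $1/r_i$. Write $x=\log k$ and $\rho=\rho(k)$. For big enough $k$ we have $\rho=O(\log x)$, and
\begin{equation}
\label{eq:r}
\rho/2\leq\rho-2b-15\leq r_i\leq\rho-15\qquad\text{for }x/2\leq i\leq2x .
\end{equation}
Let $i_0=\lceil x-\log\rho+9\rceil$ and $i_1=i_0+\lceil\rho-15\rceil$. Both lie in $[x/2,2x]$, and $i_1\leq x+\rho-\log\rho-4$.

Consider first the time. For $i_0\leq i\leq2x$, the number of nodes assigned to tooth $i$ is binomial with mean at most $2k/\rho\leq2^{i-8}$. It exceeds $2^{i-7}$ with probability at most $\exp(-2^{i-8}/3)\leq4^{-i}$. For $i>2x$ it is at most $k\leq2^{i-7}$. By Lemma~\ref{lemma:tooth}, each tooth $i\geq i_0$ leaves some participant active with probability at most $2\cdot4^{-i}$. By (\ref{eq:r}), $\sum_{i=i_0}^{i_1}1/r_i\geq1$, so every node is assigned to one of the teeth $i_0,\dots,i_1$. Hence, with probability at least $1-3\cdot4^{-i_0}\geq1-1/k$, the number of steps is at most
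\[
10\cdot2^{i_1}\leq k\,2^\rho/\rho\leq C(k)\,k .
\]

Consider now the cost. For $i\leq2x$ let $d_i=\rho-r_i$. Tameness gives $0\leq d_i\leq b+15+b\log(2x/i)$, and therefore $\sum_{i\leq2x}d_i(1+d_i)=O(x)$. Since $\rho/r_i\leq1+d_i$,
\[
\frac1{r_i}=\frac1\rho+\frac{d_i}{\rho\,r_i}\leq\frac1\rho+\frac{d_i(1+d_i)}{\rho^2}.
\]
Thus, the expected cost of the teeth up to $i_1$ is at most
\[
(\log x+6)\Big(\frac{x+\rho}{\rho}+O\Big(\frac{x}{\rho^2}\Big)\Big)=\frac{x\log x}{\rho}\,\Big(1+O\Big(\frac1\rho\Big)\Big).
\]
A node transmits in a later tooth only if its previous tooth, of some order $h\geq i_0$, left it active. Since $r_{2h}\leq h$, the later tooth has order at most $2h$. So the later teeth add at most $\sum_{h\geq i_0}2\cdot4^{-h}(\log h+6)=o(1)$. Altogether $E(k)\leq(1+c/\rho)\,x\log x/\rho$ for some $c$ that depends only on $B$. Enlarging $C_0$ so that $\rho>c$, this is at most $x\log x/(\rho-c)$.
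\qed
\end{proof}

The constant $C_0$ above is large. If each tooth is preceded by a few windows of \EBOBO, staggering also gives a smaller time constant than both of those proved in~\cite{FMM}.

\begin{theorem}
\label{thm:fast}
For every constant $\varepsilon>0$ there is an acknowledgement-based protocol of cost $O(\log k\log\log k)$ that, for big enough $k$, solves \sKS within $(\ee^2+\varepsilon)k$ steps with probability at least $1-1/k$.
\end{theorem}

\begin{proof}
Fix positive integers $G$ and $q$, and $0<\delta<1/\ee$. Each node joins one of $G$ classes uniformly at random. Phase $h=1,2,\dots$ is reserved for class $h\bmod G$. With $w_h=(1+1/G)^h$, it consists of windows of sizes $\lceil w_h(1-\delta)^l\rceil$ for $0\leq l<q$, followed by the tooth of the least order $i\geq1$ such that $2^{i-7}\geq w_h(1-\delta)^q$. Its length is at most $\gamma w_h+O(1)$, where $\gamma=1/\delta+1280(1-\delta)^q$.

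If at most $u$ nodes use a window of size $\lceil u\rceil$, each is alone with probability at least $1/\ee$. Changing the choice of one node changes the number of failures by at most $2$. By McDiarmid's inequality~\cite{MU}, at most $(1-\delta)u$ nodes fail, except with probability $\ee^{-\Omega(u)}$. With Lemma~\ref{lemma:tooth}, phase $h$ clears a class of at most $w_h$ nodes with probability $1-O(w_h^{-2})$.

With probability $1-\ee^{-\Omega(k)}$, every class has at most $(1+1/G)k/G$ nodes. Let $h_0$ be the first phase for which $w_{h_0}$ reaches this value. With probability $1-O(k^{-2})$ all classes are cleared by phase $h_0+G-1$, that is, within
\[
\gamma\,G\,(1+1/G)^{h_0+G}+O(\log k)\leq\gamma\,(1+1/G)^{G+2}\,k+O(\log k)
\]
steps. Both $\gamma$ and $(1+1/G)^{G+2}$ can be made arbitrarily close to $\ee$.

Phase $h$ costs $O(1+\log h)$ transmissions. After $O(\log k)$ phases we have $w_h\geq k$, and from then on each phase clears its class with conditional probability at least $1/2$. The bound on the cost follows.
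\qed
\end{proof}

\section{Evaluation}
\label{section:eval}

We now compare known protocols with the trade-off. The comparison is analytical. Theorem~\ref{thm:lb} with constant $C$, together with Theorem~\ref{thm:fast}, gives the following.

\begin{corollary}
Among acknowledgement-based protocols with constant ratio, the optimal cost is $\Theta(\log k\log\log k)$.
\end{corollary}

The cost of $r$-exponential back-off is $\log_rk+O(1)$. Indeed, half of the nodes are active at step $k/2$, and a node fails in a window of size $w$ with probability at most $k/w$.

\begin{corollary}
Let $r>1$ be a constant and $a=\log r$. Among acknowledgement-based protocols of cost at most $\log_rk+O(1)$, the optimal ratio is $\Theta(\log^ak/\log\log k)$. Among windowed protocols of that cost it is $\Theta(\log^ak)$, and $r$-exponential back-off attains it.
\end{corollary}

\begin{proof}
Let $x=\log k$, so that the cost is at most $x/a+O(1)$. For the lower bounds we may assume $C(k)\leq x^{a+1}$. Theorem~\ref{thm:lb} gives $\log(C\log C)\geq a\log x-O(1)$. Since $\log C=O(\log x)$, this means $C=\Omega(x^a/\log x)$. For windowed protocols it gives $C=\Omega(x^a)$, which matches the upper bound of~\cite{BFHKL}.

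For the general upper bound, take $C(k)=Dx^a/\ln(x+\ee^{1/a})$ for a constant $D$. This function is non-decreasing and $\max\{2,2^a\}$-tame whatever $D$ is, and $C\log C\geq Dax^a$ for big enough $k$. Choose $D$ so that $C\geq C_0$ and $Da\geq2^c$ in Theorem~\ref{thm:ub}. Then $E(k)\leq x/a$.
\qed
\end{proof}

Table~\ref{table} summarizes the comparison. \EBOBO transmits $\Theta(\log k/\log\log k)$ times more than its speed requires, and \LLIBO $\Theta(\log\log\log k)$ times more. Exponential back-off is within a factor $1+o(1)$ of the least cost for its speed.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}\hline
Protocol & Ratio & Cost & Least cost at that ratio\\ \hline\hline
\EBOBO & $\Theta(1)$ & $\Theta(\log^2k)$ & $\Theta(\log k\log\log k)$\\ \hline
Loglog-iterated & $\Theta\big(\frac{\log\log k}{\log\log\log k}\big)$ & $\Theta(\log k\log\log k)$ & $\sim\frac{\log k\log\log k}{\log\log\log k}$\\ \hline
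$r$-exponential & $\Theta(\log^{\log r}k)$ & $\sim\log_rk$ & $\sim\log_rk$\\ \hline
\end{tabular}
\caption{Known protocols against the optimum over all acknowledgement-based protocols.}
\label{table}
\end{table}

\section{Conclusions and Open Problems}
\label{section:conclude}

We have determined how many transmissions anonymous nodes need to resolve a batch of unknown size without listening, for every tame ratio above a constant. For small constant ratios our bounds give at most the order of the cost. It would be interesting to find the exact coefficient of $\log k\log\log k$ as a function of $C$. A second question is how the trade-off changes when each node may listen in a constant number of steps. Lemma~\ref{lemma:mono} fails in that case, so a different argument would be needed.

\appendix
\section*{Appendix}
\section{Lemmata of the Lower Bound}

We use three standard properties of Poisson processes.

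\begin{fact}[see~\cite{LP}]
\label{fact}
Let $S$ range over a finite set of schedules. Let $\eta$ be a population in which the numbers of nodes with each schedule $S$ are independent Poisson variables with means $\nu(S)$. Write $\eta+v_S$ for $\eta$ with one more node $v_S$, of schedule $S$.
\begin{enumerate}
\item (Mecke) For $f\geq0$, $\mathbb{E}\sum_{v\in\eta}f(v,\eta)=\sum_S\nu(S)\,\mathbb{E}f(v_S,\eta+v_S)$.
\item (Harris) If the event $U$ is increasing in $\eta$ and the event $V$ is decreasing, then $\Pr(U\cap V)\leq\Pr(U)\Pr(V)$.
\item (Poincar\'e) If $Z(\eta)$ is square-integrable, then $\mathrm{Var}\,Z\leq\sum_S\nu(S)\,\mathbb{E}\big(Z(\eta+v_S)-Z(\eta)\big)^2$.
\end{enumerate}
\end{fact}

\begin{proof}[of Lemma~\ref{lemma:mono}]
Use induction on $t$. A node that is active after step $t$ in the smaller batch is active before step $t$ in both batches. Either it is silent in step $t$, or it collides in the smaller batch with another node. By induction, that other node transmits in step $t$ in the larger batch too.
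\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lemma:count}]
Let $d_i=\sum_{j=1}^{i}\lambda_j-|S\cap(1,2^i]|$ and $M_i=\max_{0\leq j\leq i}d_j$. Then $M_0=0$ and $M_i-M_{i-1}\leq\lambda_i$. If $M_i>M_{i-1}$, then $d_i\geq d_{i-h}$ for all $0\leq h\leq i$. This gives
\[
|S\cap(2^{i-h},2^i]|\leq\lambda_{i-h+1}+\dots+\lambda_i\leq\lambda_ih,
\]
so $S$ is $(i,\lambda_i)$-thin. Hence $M_m$, and with it $d_m$, is at most the sum of $\lambda_i$ over those $i\leq m$ for which $S$ is thin. This is the claim.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lemma:sparse}]
Let $n=2^{i-g}\geq2^{i/2}$. Steps after $2^i$ are irrelevant, so there are finitely many schedules, and the batch is a population as in Fact~\ref{fact} with $\sum_S\nu(S)=n$. Asymptotic notation refers to $i\to\infty$ and is uniform in everything else.

\medskip\noindent\emph{The earliest steps.}
Let $H=g+\lceil2\log i\rceil\leq i$ and $t_0=2^{i-H}\leq n/i^2$. The \emph{load} of step $t$ is $\sum_{S\ni t}\nu(S)$. While some step $t\leq t_0$ has load strictly between $0$ and $2i$, set $\nu(S)=0$ for all $S\ni t$. This amounts to deleting nodes, so by Lemma~\ref{lemma:mono} it suffices to prove the claim for the resulting population $\eta$. Each step is treated at most once, so the total mean decreases by at most $2it_0\leq n/4$.

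Now every step $t\leq t_0$ has load $0$ or at least $2i$. Let $\mathcal{Q}$ be the event that no such step belongs to the schedule of exactly one node. Then $\Pr(\mathcal{Q})\geq1-2^i\cdot2i\,\ee^{-2i}=1-o(1)$. On $\mathcal{Q}$, all nodes are active after step $t_0$.

\medskip\noindent\emph{A marking game.}
For a node with schedule $S$, let $s_l$ be the $l$-th \emph{largest} element of $S\cap(t_0,2^i]$, if it exists. By sparsity it can exist only for $l\leq J=\lfloor\lambda H\rfloor+2$. By (\ref{eq:cond}) we have $\lambda(g+2)\leq\log i$, so $J=O(\log^2i)$.

The game is played in rounds $l=J,J-1,\dots,1$, in this order. All nodes start \emph{alive}. In round $l$, every alive node for which $s_l$ exists \emph{marks} the step $s_l$. Such a node is then \emph{eliminated} if no other node has marked that step, in this round or in a round played before. Let $Z=Z(\eta)$ be the number of nodes alive at the end. The game is defined whether or not $\mathcal{Q}$ holds, and it has four properties.

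\begin{enumerate}
\item[(a)] \emph{Adding nodes preserves all marks, and keeps alive every node that was alive, round by round.} This follows by induction on the rounds.

\item[(b)] \emph{Over the whole game, at most one node is eliminated at any given step.} Only a node that is the first to mark the step, and is alone in doing so, can be.

\item[(c)] \emph{On $\mathcal{Q}$, a node alive at the end is active after step $2^i$ in the real execution.} We show by induction that, for a node alive at the start of round $l$, all its real transmissions in steps $s_{l'}$ with $l'>l$ fail. If this holds up to round $l$, every mark placed up to and including round $l$ is a real transmission. A node that marks a step in round $l$ and stays alive shares the step with the mark of another node. So its real transmission collides.

\item[(d)] \emph{Adding one node increases $Z$ by at most $(J+1)^J$.} Call a node \emph{affected} from the moment it is alive in the larger game but not in the smaller one. At the start only the new node is affected. A node that becomes affected in some round is eliminated in the smaller game at a step that, in the larger game, has the mark of another node. That mark is absent from the smaller game, so it was placed by a node affected before this round. By (b), different newly affected nodes correspond to different steps. Each node marks at most $J$ steps, so a round multiplies the number of affected nodes by at most $J+1$.
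\end{enumerate}

\noindent\emph{One round.}
Let $m_l\leq n$ be the expected number of nodes alive at the start of round $l$, and let $m_0=\mathbb{E}Z$. Fix a round $l$ and a step $s$. Let $\alpha_s$ be the expected number of nodes that mark $s$ in round $l$, and $q_s$ the probability that some node does. Let $\xi_s$ be the expected number of nodes eliminated at $s$ in round $l$. By (b), $\xi_s\leq q_s$.

Take a schedule $S$ with $s_l=s$, and suppose that $v_S$ is eliminated in round $l$ of the game on $\eta+v_S$. Then two events occur. The first, $U_S$, is that $v_S$ is alive at the start of round $l$ of that game. The second, by (a), is that nobody marks $s$ in round $l$ of the game on $\eta$. Again by (a), the first event is increasing in $\eta$ and the second is decreasing. The Mecke formula and the Harris inequality give
\[
\xi_s\leq\sum_{S:\,s_l=s}\nu(S)\Pr(U_S)\,(1-q_s)=\alpha_s(1-q_s)\leq\alpha_s(1-\xi_s).
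\]
Hence $\xi_s\leq\alpha_s/(1+\alpha_s)$. Suppose that only steps $s\leq W$ can be marked in round $l$. Since $\sum_s\alpha_s\leq m_l$, concavity gives $\sum_s\xi_s\leq Wm_l/(W+m_l)$. Therefore,
\begin{equation}
\label{eq:square}
m_{l-1}\geq\frac{m_l^2}{W+m_l}.
\end{equation}

\noindent\emph{All rounds.}
Let $L=\lfloor\lambda(g+2)\rfloor+2\leq J$. For $l>L$, sparsity gives $s_l\leq2^{i-g-2}=n/4$. By (b), these rounds eliminate at most $n/4$ nodes in total. Since $m_J\geq3n/4$, we get $m_L\geq n/2$.

Let $l\leq L$. If $s_l\in(2^{i-h},2^{i-h+1}]$, then sparsity gives $l\leq\lambda h+2$. Using $g+2<(L-1)/\lambda$,
\[
s_l\leq n\,2^{g+1-(l-2)/\lambda}\leq n\,2^{(L+1-l)/\lambda}.
\]
Apply (\ref{eq:square}) with $W$ equal to the right-hand side, which is at least $m_l$. In terms of $z_l=\log(n/m_l)$, we obtain $z_L\leq1$ and
\[
z_{l-1}\leq2z_l+1+(L+1-l)/\lambda .
\]
Unrolling the recurrence and using (\ref{eq:cond}),
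\begin{align*}
z_0&\leq2^L+\sum_{l=1}^{L}2^{l-1}\Big(1+\frac{L+1-l}{\lambda}\Big)\\
&\leq2^L\Big(2+\frac2\lambda\Big)\leq8\Big(1+\frac1\lambda\Big)2^{\lambda(g+2)}\leq\frac i8 .
\end{align*}
Thus, $\mathbb{E}Z\geq n\,2^{-i/8}$.

\medskip\noindent\emph{Concentration.}
By (a), (d) and the Poincar\'e inequality, $\mathrm{Var}\,Z\leq n(J+1)^{2J}=n\,2^{o(i)}$. By Chebyshev's inequality,
\[
\Pr(Z=0)\leq\frac{2^{i/4+o(i)}}{n}\leq2^{-i/4+o(i)} .
\]
By (c), all messages are delivered by step $2^i$ only if $\mathcal{Q}$ fails or $Z=0$. This has probability $o(1)$, which is at most $1/4$ for big enough $i$.
\qed
\end{proof}

\end{document}
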